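# AN ASYMPTOTICALLY SHARP KIEFER–WOLFOWITZ BOUND FOR DISCRETE DESIGNS WITH NUISANCE PARAMETERS

Claude

*Autonomous unpublished manuscript*

Abbreviated title: DISCRETE KIEFER–WOLFOWITZ BOUNDS

AMS 2020 subject classification: Primary 62K05; Secondary 90C27, 15A45.

Key words and phrases: D-optimality; G-optimality; exact designs; exchange method; Kiefer's criteria.

## SUMMARY

An $s$-dimensional linear parameter is to be estimated in a linear model whose regression vectors form a compact set spanning $\mathbb R^p$.

(i) For every $n\ge p$ there is a nonsingular design of $n$ runs whose variances of comparison nowhere exceed
$$s\,\frac{n(n+1)}{(n+1-p)(n+1-p+s)}.$$

(ii) In the worst case over all models, this bound is exact up to $o(1/n)$ for all fixed $p$ and $s$. It is asymptotically exact when $p/n$ and $s/n$ have limits in $(0,1)$. It is attained when $p-s\le1$ and $p$ divides $n+1$.

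(iii) For each of Kiefer's criteria $\Phi_q$, $0\le q<\infty$, a corresponding bound is proved, and the best coefficient of $1/n$ is determined for all fixed $p$ and $s$.

## 1. Introduction and Summary

This paper asks how closely a design of $n$ runs can meet the condition of the Equivalence Theorem of Kiefer & Wolfowitz when only a linear parameter $C'b$ of dimension $s$ is of interest.

Main Theorem 5.6 of Pukelsheim (1978) concerns the variances of comparison $d(x,\xi)$. It gives $\inf_\xi\sup_x d(x,\xi)=s$ over design measures, provided some D-optimizing sequence has bounded inverse information matrices. This proviso enters his Equivalence Theorem 5.7 as condition (?). Later theory characterizes singular optimal measures through suitably chosen generalized inverses. For discrete designs and the full parameter, $s=p$, the bound $np/(n-p+1)$ is known, and it is met by every D-optimal design of $n$ runs.

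Nuisance parameters change the picture. For every $n\ge2$, the maximal variance of a D-optimal design of $n$ runs can be arbitrarily large, already when $p=2$ and $s=1$. Our remedy is to maximize the D-information for $C'b$ multiplied by a small power of the full determinant. With the right exponent this yields the bound (i), which depends on nothing but $n$, $p$ and $s$. It expands as
$$s\Big(1+\frac{(s-1)+2(p-s)}{n}+O(n^{-2})\Big),$$
and the coefficient of $1/n$ is best possible. In the worst case, then, a further nuisance parameter costs twice as much as a further parameter of interest.

Section 2 sets up the exchange argument. Section 3 contains the Main Theorem, and Section 4 extends its upper bound to Kiefer's criteria. Section 5 and the Appendix construct least favorable models. Each section closes with its sources.

## 2. Exchanging One Run

**Definitions and Notations 2.1.** (a) A *model* consists of a measurable space $\mathcal X$ with measurable points, a measurable $f:\mathcal X\to\mathbb R^p$ whose image is compact and spans $\mathbb R^p$, and a $p\times s$ matrix $C$ of rank $s\ge1$.

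A probability measure $\xi$ on $\mathcal X$ has information matrix $M(\xi)=\int ff'\,d\xi$. It is *feasible*, written $\xi\in\Xi(C)$, if range $C\subset$ range $M(\xi)$. It is *nonsingular* if $M(\xi)$ is. An *$n$-run design* is the empirical distribution of $x_1,\dots,x_n\in\mathcal X$, repetitions being allowed. The feasible $n$-run designs form the set $\Xi_n(C)$.

(b) On positive-definite $s\times s$ matrices put $\Phi_0(V)=(\det V)^{1/s}$, and $\Phi_q(V)=(\operatorname{tr}V^q)^{1/q}$ for $0<q<\infty$. For feasible $\xi$ let $V=V(\xi)=C'M(\xi)^+C$ and $v=C'M(\xi)^+f(x)$. The *variances of comparison* and the *sensitivities* are
$$d(x,\xi)=v'V^{-1}v,\qquad \psi_q(x,\xi)=\frac{v'V^{q-1}v}{\operatorname{tr}V^q}.$$
Thus $\psi_0=d/s$. Since $\psi_q(\cdot,\xi)$ has $\xi$-integral one, its supremum is at least one.

(c) Throughout, $n\ge p$ and
$$r=p-s,\qquad N=n+1,\qquad t=N-p,\qquad Y=N/t,\qquad Z=1+s/t .$$
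With the outer supremum taken over all models of dimensions $p$ and $s$, define
$$\Gamma_q(n,p,s)=\sup\ \inf_{\xi\in\Xi_n(C)}\ \sup_{x\in\mathcal X}\psi_q(x,\xi).$$

(d) Given an objective function, a nonsingular $n$-run design is *stable at $x$* if no replacement of one run by $x$ gives a nonsingular design with a smaller objective value.

Fix a nonsingular $n$-run design $\xi$ with runs $x_1,\dots,x_n$, and adjoin $x_0=x$. For $0\le i\le n$ put $f_i=f(x_i)$ and
$$A=\sum_{j=0}^nf_jf_j',\qquad A_i=A-f_if_i',\qquad u_i=1-f_i'A^{-1}f_i,$$
$$W=C'A^{-1}C,\qquad v_i=C'A^{-1}f_i,\qquad \ell_i=v_i'W^{-1}v_i .$$
Then $\det A_i=u_i\det A$, so that $u_i\ge0$ and $u_0>0$. Also $\sum u_i=t$. Let $E$ denote expectation when the index $i$ is drawn with probability $u_i/t$. For $u_i>0$ define
$$W_i=C'A_i^{-1}C,\qquad y_i=\frac{\det A}{\det A_i}=\frac1{u_i},\qquad z_i=\frac{\det W_i}{\det W}.$$

**Deletion Lemma 2.2.** *For $u_i>0$ one has $W_i=W+y_iv_iv_i'$ and $z_i=1+y_i\ell_i$. Moreover,*
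$$Ey_i\le Y,\qquad Ez_i\le Z,\qquad E\,y_iv_iv_i'\preceq W/t,\tag{2.1}$$
$$\psi_q(x,\xi)=n\,y_0^2\,\frac{v_0'W_0^{q-1}v_0}{\operatorname{tr}W_0^q}.\tag{2.2}$$

**Proof.** The identity $A_i^{-1}=A^{-1}+y_iA^{-1}f_if_i'A^{-1}$ gives $W_i$ and $z_i$. It also gives $C'A_0^{-1}f_0=y_0v_0$, whence (2.2), because $A_0=nM(\xi)$. Summing over all $N$ indices, $\sum v_iv_i'=W$ and $\sum\ell_i=s$. Omitting the indices with $u_i=0$ yields (2.1). □

**Penalty Inequality 2.3.** *Let $\varepsilon,g,\omega,\Omega>0$. If $g\,\omega^\varepsilon\le(1+\varepsilon)\Omega^\varepsilon$, then*
$$\omega(1-1/g)\le\Omega\,\frac{\varepsilon}{1+\varepsilon}.$$

**Proof.** With $w=\omega/\Omega$, the left side is at most $\Omega\,[w-w^{1+\varepsilon}/(1+\varepsilon)]$. The bracket is largest at $w=1$. □

The last tool is standard.

**Efficiency Check 2.4.** *The function $-\ln\Phi_q(V(\xi))$ is concave on $\Xi(C)$, and for $\xi,\zeta\in\Xi(C)$,*
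$$\Phi_q(V(\xi))\le\Phi_q(V(\zeta))\,\sup_x\psi_q(x,\xi).$$

**Proof.** We use two facts from Pukelsheim (1993, Chs. 3 and 6). The matrix $V(\zeta)^{-1}$ is the Loewner minimum of $KM(\zeta)K'$ subject to $KC=I_s$. The function $\phi(B)=1/\Phi_q(B^{-1})$ is isotonic, concave and positively homogeneous. Concavity follows.

Now take $V=V(\xi)$ and $K=V^{-1}C'M(\xi)^+$. Bounding $\phi$ by its tangent at $V^{-1}$ gives
$$\phi(V(\zeta)^{-1})\le\phi(V^{-1})\frac{\operatorname{tr}V^{q+1}KM(\zeta)K'}{\operatorname{tr}V^q}=\phi(V^{-1})\int\psi_q(x,\xi)\,d\zeta.\qquad□$$

The exchange of runs is due to Fedorov (1972). The deletion probabilities $u_i/t$ and the matrix inequality in (2.1) come from volume sampling; see Avron & Boutsidis (2013) and Dereziński & Warmuth (2018).

## 3. D-Optimal Designs

We first show that the unmodified criterion does not control the variances.

**Counterexample 3.1.** Let $n\ge2$ and $C'=(1,0)$. Let the regression vectors be $(1,\eta)'$, $(1,-\sqrt2\eta)'$ and $(0,1)'$, with $\eta>0$. Runs $(a_i,b_i)'$ carry the information
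$$I=\sum a_i^2-\Big(\sum a_ib_i\Big)^2\Big/\sum b_i^2$$
about the first parameter. Any use of the third vector forces $I\le n-1$. With the first two alone one can achieve $|\sum b_i|\le(1+\sqrt2)\eta/2$, and then $I>n-1$.

Hence the D-optimal $n$-run designs avoid the third vector, and their multiplicities and information do not depend on $\eta$. At the third vector, $d=n(\sum b_i/\sum b_i^2)^2/I$. As $\sqrt2$ is irrational, this is a positive multiple of $\eta^{-2}$, which is unbounded as $\eta\to0$.

We therefore turn to the penalized program

**(PD)** Minimize $\det V(\xi)\cdot(\det M(\xi))^{-s/(n+1-p)}$ subject to $\xi$ being a nonsingular $n$-run design.

**Main Theorem 3.2.** *Let $1\le s\le p\le n$, and put*
$$\gamma=\frac{n(n+1)}{(n+1-p)(n+1-r)} .$$

*(a) In every model, (PD) has an optimal solution, and every optimal solution $\xi$ satisfies*
$$\sup_{x\in\mathcal X}d(x,\xi)\le s\gamma .$$
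*More generally, $d(x,\xi)\le s\gamma$ whenever $\xi$ is stable at $x$. In particular $\Gamma_0(n,p,s)\le\gamma$.*

*(b) If $r\le1$ and $p$ divides $n+1$, then $\Gamma_0(n,p,s)=\gamma$.*

*(c) For fixed $p$ and $s$, both $\Gamma_0(n,p,s)$ and $\gamma$ equal $1+(2p-s-1)/n+o(1/n)$.*

*(d) If $n\to\infty$, $p/n\to\alpha$ and $r/n\to\rho$, with $0\le\rho<\alpha<1$, then both $\Gamma_0(n,p,s)$ and $\gamma$ tend to $1/[(1-\alpha)(1-\rho)]$.*

*(e) Unless $n$ is even and two of the numbers $r,s,t$ equal one, there is a model on $n+1$ points in which every design with $n$ distinct runs has $d(x,\xi)=s\gamma$ at the omitted point.*

**Proof.** (a) The set $f(\mathcal X)^n$ is compact and contains nonsingular designs. There is a constant $c$ with $M(\xi)\preceq cI_p$ for all $\xi$, so that $V(\xi)\succeq C'C/c$ for nonsingular $\xi$. Hence the objective, which is continuous on the nonsingular designs, tends to infinity as $\det M(\xi)\to0$. A minimizer therefore exists, and it is stable at every point.

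Let $\xi$ be stable at $x$, and put $\varepsilon=s/t$, so that $Z=1+\varepsilon$. Up to a common factor, the design that omits $x_i$ from $x_0,\dots,x_n$ has objective value $z_iy_i^\varepsilon$. Stability, Jensen's inequality and (2.1) give
$$\ln(z_0y_0^\varepsilon)\le E\ln(z_iy_i^\varepsilon)\le\ln\big((1+\varepsilon)Y^\varepsilon\big).$$
Since $v_0'W_0^{-1}v_0=\ell_0/z_0$, formula (2.2) and the Penalty Inequality yield
$$d(x,\xi)=n\,y_0\Big(1-\frac1{z_0}\Big)\le nY\frac{\varepsilon}{1+\varepsilon}=\frac{nNs}{t(t+s)}=s\gamma.\tag{3.1}$$

(b) Take the one-way layout $f(i)=e_i$, $1\le i\le p$. Let $C=I_p$ if $r=0$, and let the columns of $C$ span the contrasts if $r=1$. A feasible design has all multiplicities $n_i\ge1$, and $d(i,\xi)=n/n_i-r$. Because $\sum n_i<N$ and $N/p$ is an integer, some $n_i\le N/p-1=t/p$. Hence
$$\max_i d(i,\xi)\ge \frac{np}t-r=n\Big(\frac pt-\frac r{N-r}\Big)=s\gamma .$$

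Part (c) is the case $q=0$ of Theorem 5.2. Parts (d) and (e) are proved in the Appendix. □

Part (e) bears on designs without replication. Suppose $\mathcal X$ is finite with at least $n$ points, and restrict (PD) to distinct runs. A minimizer is stable at every unused point, so the bound $s\gamma$ holds there. By (e), this bound cannot be lowered for any $(n,p,s)$ outside the stated exception.

**Equivalence Theorem 3.3.** *The following holds in every model.*

*(a) If $\xi$ solves (PD), or minimizes $\sup_xd(x,\cdot)$ over $\Xi_n(C)$, then*
$$\sup_xd(x,\xi)\le s\gamma\qquad\text{and}\qquad\det V(\xi)\le\gamma^s\inf_{\zeta\in\Xi(C)}\det V(\zeta).$$

*(b) For a nonsingular design measure $\xi^*$ the following are equivalent:*

1. *$\xi^*$ minimizes $\det V(\xi)$ over $\Xi(C)$;*
2. *$\xi^*$ minimizes $\sup_xd(x,\xi)$ over $\Xi(C)$;*
3. *$\sup_xd(x,\xi^*)=s$.*

**Proof.** Part (a) combines 3.2(a) and 2.4. Letting $n\to\infty$ shows that $\inf_\xi\sup_xd(x,\xi)=s$, so (2) and (3) are equivalent. By 2.4, (3) implies (1). Under (1), differentiation towards the one-point measure at $x$ gives $d(x,\xi^*)\le s$, and hence (3). □

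**Comments and Previous Work.** The equivalence for $s=p$ is due to Kiefer & Wolfowitz (1960). Subsystems were treated by Kiefer (1961), Karlin & Studden (1966) and Atwood (1969), and singular optimal measures by Pukelsheim (1980). Ahipaşaoğlu & Todd (2013) discuss the computational difficulties caused by loss of rank.

Part 3.3(b) is the equivalence of Pukelsheim (1978) without condition (?). We do not count it as a contribution. The objective of (PD) is a compound criterion of a kind going back to Läuter (1974), and the limiting statement can also be read off the equivalence theorem for such criteria. The contribution is the bound for $n$ runs, together with its sharpness.

The closest earlier result is the case $s=p$ of 3.2(a), due to Madan, Singh, Tantipongpipat & Xie (2019); see also Bhaskara, Mahabadi & Vakilian (2023, Lemma 3.4). Rounding theorems, such as those of Pukelsheim & Rieder (1992) and Nikolov, Singh & Tantipongpipat (2019), bound the value of the criterion. For $s<p$, Counterexample 3.1 shows that even the best possible value gives no bound on $d$.

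## 4. Kiefer's Criteria

For $q>1$ put $\beta=(q-1)/2$ and $\varepsilon=(Z^q-1)/s$. Over the nonsingular $n$-run designs consider

**(PK)** Minimize $\Phi_q(V(\xi))\,(\det M(\xi))^{-1/t}$ if $0<q\le1$; minimize $\operatorname{tr}V(\xi)^q\,\big[(\det V(\xi))^\beta/\det M(\xi)\big]^{\varepsilon}$ if $q>1$.

The case $q>1$ needs two lemmas. For $z\ge1$ let $k(z)=(z-1)/(z^q-1)$, with $k(1)=1/q$. Equivalently,
$$1/k(z)=q\int_0^1(1+\tau(z-1))^{q-1}d\tau.\tag{4.1}$$

**Convexity Lemma 4.1.** *Let $q>1$. Then $k(z)\le z^{-\beta}/q$. For every $K>0$ the function*
$$F(y,z)=k(z)\max\{K(yz^\beta)^{-\varepsilon}-1,\,0\},\qquad y>0,\ z\ge1,$$
*is convex, and nonincreasing in each variable.*

**Proof.** For $z=e^{2w}>1$ one has $k(z)=z^{-\beta}\sinh w/\sinh qw$. Differentiation gives
$$k''(z)=\frac{2q\,z^{3(q-1)/2}}{(z^q-1)^3}\big[(q-1)\sinh((q+1)w)-(q+1)\sinh((q-1)w)\big].$$
Since $\sinh w/w$ increases, the bound on $k$ holds and $k''\ge0$.

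By (4.1), $k$ decreases and $z^{q-1}k$ increases. So $F$ is nonincreasing, and $\sigma=-zk'/k$ lies in $[0,2\beta]$. Where $P=K(yz^\beta)^{-\varepsilon}$ exceeds one,
$$F_{yy}=\frac{\varepsilon Pk}{y^2}(\varepsilon+1),\qquad F_{yz}=\frac{\varepsilon Pk}{yz}(\beta\varepsilon+\sigma),\qquad F_{zz}\ge\frac{\varepsilon Pk}{z^2}\beta(\beta\varepsilon+1+2\sigma).$$
This Hessian is nonnegative-definite, because
$$(\varepsilon+1)\beta(\beta\varepsilon+1+2\sigma)-(\beta\varepsilon+\sigma)^2\ge2\beta\sigma-\sigma^2\ge0 .$$
Along any segment, then, $F$ is continuous, nonnegative, and convex on each interval where it is positive. Such a function is convex. □

**Rank-One Lemma 4.2.** *Let $q>1$, let $W$ be positive-definite, and put $\ell=v'W^{-1}v$ and $h(\tau)=v'(W+\tau vv')^{q-1}v$. Then $h(\tau)/(1+\tau\ell)^{q-1}$ is nonincreasing for $\tau\ge0$.*

**Proof.** Write $c=q-1$. For $a,b>0$,
$$\frac{a^c-b^c}{a-b}\le\frac c2\Big(\frac{a^c}b+\frac{b^c}a\Big),$$
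the quotient being read as a derivative when $a=b$. Indeed, by homogeneity and symmetry take $a=e^w$ and $b=e^{-w}$ with $w>0$. Then $\sinh cw/\sinh w\le c\cosh cw\le c\cosh((c+1)w)$.

Let $\lambda_j$ be the eigenvalues of $W+\tau vv'$, and $\nu_j$ the coordinates of $v$ in an orthonormal eigenbasis. The Daleckii–Krein formula for the derivative of a matrix function gives
$$h'(\tau)=\sum_{j,l}\nu_j^2\nu_l^2\frac{\lambda_j^c-\lambda_l^c}{\lambda_j-\lambda_l}\le c\,h(\tau)\,v'(W+\tau vv')^{-1}v=\frac{c\,\ell\,h(\tau)}{1+\tau\ell}.\qquad□$$

**Theorem 4.3.** *In every model and for all $n\ge p$ and $0<q<\infty$, (PK) has an optimal solution. If $\xi$ is stable at $x$, then $\psi_q(x,\xi)\le\gamma_q$, where*
$$\gamma_q=\frac{nN}{t(t+1)}\quad(0<q\le1),\qquad\gamma_q=\frac{nYZ^\beta(Z^q-1)}{q(s-1+Z^q)}\quad(q>1).$$
*In particular $\Gamma_q(n,p,s)\le\gamma_q$.*

**Proof.** Existence follows as in 3.2(a).

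I. Let $q\le1$, so that $\Phi_q$ is itself concave, isotonic and homogeneous. Put $g_i=\Phi_q(W_i)/\Phi_q(W)$. By (2.1), $Eg_i\le1+1/t$. Stability and Jensen's inequality give $g_0y_0^{1/t}\le(1+1/t)Y^{1/t}$.

Concavity also gives $\Phi_q(W)\le\Phi_q(W_0)-y_0v_0'\nabla\Phi_q(W_0)v_0$. With (2.2) and the Penalty Inequality,
$$\psi_q(x,\xi)\le ny_0(1-1/g_0)\le nY/(t+1).$$

II. Let $q>1$. Put $g_i=\operatorname{tr}W_i^q/\operatorname{tr}W^q$, $\omega_i=y_iz_i^\beta$ and $\Omega=YZ^\beta$. With $h_i$ formed from $v_i$ as in 4.2, one has $\operatorname{tr}W_i^q-\operatorname{tr}W^q=q\int_0^{y_i}h_i$. Lemma 4.2 and (4.1) yield
$$y_i\,h_i(y_i)\,z_i^{1-q}\le k(z_i)\,(\operatorname{tr}W_i^q-\operatorname{tr}W^q)\le y_i\,h_i(0).\tag{4.2}$$

Take $K=g_0\omega_0^\varepsilon$ in Lemma 4.1. Stability says $g_i\omega_i^\varepsilon\ge K$, and $g_i\ge1$ because $W_i\succeq W$. By Lemma 4.1, the right half of (4.2), and (2.1),
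$$F(Y,Z)\le EF(y_i,z_i)\le E\,k(z_i)(g_i-1)\le\frac{E\,y_iv_i'W^{q-1}v_i}{\operatorname{tr}W^q}\le\frac1t=\varepsilon k(Z).$$
Hence $g_0\omega_0^\varepsilon\le(1+\varepsilon)\Omega^\varepsilon$. Finally (2.2), the left half of (4.2), the bound on $k$ and the Penalty Inequality give
$$\psi_q(x,\xi)\le ny_0z_0^{q-1}k(z_0)\Big(1-\frac1{g_0}\Big)\le\frac nq\,\omega_0\Big(1-\frac1{g_0}\Big)\le\frac{n\Omega\varepsilon}{q(1+\varepsilon)}=\gamma_q.\qquad□$$

The criteria $\Phi_q$ are those of Kiefer (1974). Lau, Wang & Zhou (2023) study their values under rounding. For $q=1$, Madan et al. (2019) show that the unmodified exchange method has arbitrarily bad local optima, and Lau & Zhou (2022) give a guarantee depending on a condition number. By 4.3 and 2.4, every design that is stable everywhere for (PK) has efficiency at least $1/\gamma_q$. We make no claim about the number of exchanges needed to reach one.

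## 5. Least Favorable Models

Let $p\ge2$ and $s$ be fixed, and write $J$ for a square matrix of ones. Define orthogonal projectors $S$ and $Q$ on $\mathbb R^L$, of ranks $s$ and $r$ and with $SQ=0$, as follows.

- If $r=0$, let $L=p+1$, $S=I_L-J_L/L$ and $Q=0$.
- If $r\ge1$, let $b=r+1$, $L=sb$, $S=I_s\otimes J_b/b$ and $Q=(J_s/s)\otimes(I_b-J_b/b)$.

The second case is the additive two-way layout with $s$ rows and $b$ columns, the row means being of interest. We perturb these models so that their optimal design has exactly $n+1$ runs, one more than is available. Choose integers $m_1,\dots,m_L$ with sum $N$ and $|m_i-N/L|<1$.

**Model Lemma 5.1.** *For all large $n$ there is an $L\times p$ matrix $U=[U_1:U_2]$ with orthonormal columns, $U_1$ having $s$ columns, such that $(U_1U_1')_{ii}=sm_i/N$ for all $i$. These matrices can be chosen to converge as $n\to\infty$, with $U_1U_1'\to S$ and $U_2U_2'\to Q$.*

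**Proof.** Let $r=0$. The vector with entries $(1-pm_i/N)^{1/2}$ has length one and tends to the normalized vector of ones. Orthonormalize a fixed orthonormal basis of range $S$ against it.

Let $r\ge1$. Arrange the numbers $sm_i/N$ in an $s\times b$ table $(\mu_{aj})$. Its row sums $\mu_a=1+O(1/n)$ add up to $s$. So, with indices modulo $s$, there are $\delta_a\ge0$ of order $1/n$ with $\min_a\delta_a=0$ and $1-\delta_a+\delta_{a-1}=\mu_a$.

For large $n$, the vector $(1-\delta_a,\delta_{a-1},0,\dots,0)$ majorizes row $a$ of the table. By Horn (1954), a vector majorized by a given spectrum is the diagonal of a real symmetric matrix with that spectrum. Hence there are orthonormal $g_a,h_a\in\mathbb R^b$ with
$$(1-\delta_a)g_{aj}^2+\delta_{a-1}h_{aj}^2=\mu_{aj}.$$
After changing signs of coordinates we have $g_{aj}\ge0$, and then $g_{aj}\to b^{-1/2}$. The vectors
$$\sqrt{1-\delta_a}\;e_a\otimes g_a+\sqrt{\delta_a}\;e_{a+1}\otimes h_{a+1},\qquad a=1,\dots,s,$$
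are orthonormal and serve as the columns of $U_1$. For $U_2$, orthonormalize a fixed orthonormal basis of range $Q$ against $U_1$. □

**Sharpness Theorem 5.2.** *For fixed $1\le s\le p$ and $0\le q<\infty$,*
$$\lim_{n\to\infty}n\,(\Gamma_q(n,p,s)-1)=2(p-s)+c_q(s-1),$$
*where $c_0=1$, and $c_q=\max\{2,q+1\}$ for $q>0$.*

**Proof.** The upper bound follows by expanding $\gamma$ and $\gamma_q$ in powers of $1/n$. For $p=1$ the lower bound is $\Gamma_q\ge1$, so let $p\ge2$. Steps I–IV establish the lower bound
$$\kappa=2r+(q+1)(s-1)$$
for every $q$. Step V improves it for $0<q<1$.

I. *The model.* Let $\mathcal X=\{1,\dots,L\}$, $C'=[I_s:0]$ and $w^\circ=m/N$. Let $f(i)'$ be row $i$ of $U$ divided by $\sqrt{w_i^\circ}$, and partition $f(i)$ into $f_{1i}\in\mathbb R^s$ and $f_{2i}\in\mathbb R^r$. Then $M(w^\circ)=I_p$ and $\|f_{1i}\|^2=s$.

Extend $M$, $V$ and $\psi_q$ to all positive weight vectors by the same formulas, and put $G(w)=-\ln\Phi_q(V(w))$. Then $\partial G/\partial w_i=\psi_q(i,w)$. This function is homogeneous of degree $-1$ and equals one at $w^\circ$.

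At $w^\circ$, the derivative in $w_j$ of $V$ is $-f_{1j}f_{1j}'$, and that of $C'M^{-1}f(i)$ is $-f_{1j}\,f(j)'f(i)$. Therefore
$$-\frac{\partial^2G}{\partial w_i\partial w_j}(w^\circ)=\frac{(q+1)(f_{1i}'f_{1j})^2+2(f_{1i}'f_{1j})(f_{2i}'f_{2j})}{s}-q .$$
Since $f_{1i}'f_{1j}\to LS_{ij}$ and $f_{2i}'f_{2j}\to LQ_{ij}$, this matrix converges to
$$H=\begin{cases}\dfrac{q+1}{p}\big[(p^2-1)I_L+J_L\big]-qJ_L,& r=0,\\[2mm] 2bI_L+\big((q+1)s-2\big)\,I_s\otimes J_b-qJ_L,& r\ge1.\end{cases}$$
In the first case the eigenvalues are $L$ and $(q+1)(p^2-1)/p$. In the second they are among $L$, $(q+1)L$ and $2b$. So $H$ is positive-definite.

II. *Integrality.* We claim that every integer vector $\Delta$ with $\sum\Delta_i=1$ satisfies
$$\max_i(H\Delta)_i\ge\kappa+1.\tag{5.1}$$
If $r=0$, take any $i$ with $\Delta_i\ge1$. If $r\ge1$, some row of the table $\Delta$ has sum at least one, and some entry $\Delta_i$ in that row is at least one. Then
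$$(H\Delta)_i\ge2b+(q+1)s-2-q=\kappa+1 .$$
Here we used that $(q+1)s-2\ge0$ for $s\ge2$, and that the row sum is exactly one for $s=1$.

III. *Localization.* Let $w\in\Xi_n(C)$ minimize $\max_i\psi_q(i,w)$. Write $nw=m-\Delta$, so that $\Delta$ is as in Step II. We show that $\Delta$ stays bounded. By Theorems 3.2(a) and 4.3, $\max_i\psi_q(i,w)\le1+O(1/n)$.

As the regression vectors converge, there are $c,R>0$ such that, for all large $n$, the Hessian of $G$ is $\preceq-cI_L$ on the ball of radius $R$ about $w^\circ$. Concavity of $G$ on $\Xi(C)$ and the Efficiency Check give
$$\tfrac c2\min\{\|w-w^\circ\|,R\}^2\le G(w^\circ)-G(w)=O(1/n).$$
So $w$ eventually lies in the ball, with entries bounded away from zero. From $\sum w_i\psi_q(i,w)=1$ and the upper bound, $\psi_q(i,w)=1+O(1/n)$ for every $i$. Hence
$$c\,\|w-w^\circ\|\le\|\nabla G(w)-\nabla G(w^\circ)\|=O(1/n),$$
and $\Delta=w^\circ-n(w-w^\circ)$ is bounded.

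IV. *Expansion.* By homogeneity and Taylor's theorem,
$$\psi_q(i,w)=\frac nN\,\psi_q\Big(i,w^\circ-\frac\Delta N\Big)=1+\frac{(H\Delta)_i-1}{n}+o(1/n).$$
With (5.1) this proves $\Gamma_q\ge1+\kappa/n+o(1/n)$.

V. *The range $0<q<1$.* Take the regression vectors built in Step I for the dimensions $(p,1)$. They form a basis of $\mathbb R^p$, and $e_1=\sum w_i^\circ f(i)$ has no zero coefficient. So only nonsingular designs are feasible for $e_1$. The same holds for $C_\eta=[e_1:\eta e_2:\dots:\eta e_s]$, $\eta>0$.

With $T=M^{-1/2}C_\eta C_\eta'M^{-1/2}$, the sensitivity for $C_\eta$ is $f'M^{-1/2}T^qM^{-1/2}f/\operatorname{tr}T^q$. Because $q>0$, it tends to the sensitivity for $e_1$ as $\eta\to0$. There are only finitely many $n$-run designs, so Step IV for $s=1$ gives
$$\Gamma_q(n,p,s)\ge1+2(p-1)/n+o(1/n).\qquad□$$

Step V accounts for the jump of $c_q$ at $q=0$: the D-criterion is unaffected by the scaling of the columns of $C$. Rounding on a fixed support is treated in Pukelsheim (1993, Ch. 12). The exact value of $\Gamma_q$ for general finite $n$ is not determined here.

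## Appendix

The Appendix proves parts (d) and (e) of the Main Theorem. In both, $C'=[I_s:0]$.

**Proof of 3.2(d).** Only the lower bound is needed. Fix $\eta,\lambda\in(0,1)$, and take $n^2$ independent standard normal regression vectors in $\mathbb R^p$. Almost surely, a design is feasible exactly when it uses at least $p$ distinct points, and it is then nonsingular. There are at most $n^{2n}$ designs.

I. Fix such a design. Let $A=nM(\xi)$, let $B$ be its lower right $r\times r$ block, and put $D=A^{-1}-\operatorname{diag}(0,B^{-1})\succeq0$. Then $d(x,\xi)=nf(x)'Df(x)$.

Given $D$, the forms $f(x)'Df(x)$ at the unused points are independent, with mean $\operatorname{tr}D$ and second moment at most $3(\operatorname{tr}D)^2$. By the Paley–Zygmund inequality,
$$\max_xd(x,\xi)\ge(1-\eta)\,n\operatorname{tr}D$$
except with probability $\exp(-\eta^2(n^2-n)/3)$.

II. The function $1/a-1/(a+\lambda n)$ is positive and decreasing, and the eigenvalues of $A$ and $B$ interlace. Hence
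$$\operatorname{tr}D\ge\operatorname{tr}(A+\lambda nI)^{-1}-\operatorname{tr}(B+\lambda nI)^{-1}.$$
Remove the support points of multiplicity above $\sqrt n$. There are at most $\sqrt n$ of them, so each trace on the right changes by at most $1/(\lambda\sqrt n)$. Call the new traces $T_p$ and $T_r$, and let $\nu_1,\dots,\nu_n$ be the remaining multiplicities, padded with zeros.

As a function of the normal variables, each new trace has squared gradient norm at most $4\sqrt n\,p/(\lambda n)^3$. By Gaussian concentration, it lies within $\eta$ of its mean except with probability $2\exp(-\eta^2\lambda^3n^{3/2}/8)$. A union bound now provides, for large $n$, a model in which every feasible design satisfies
$$\frac1n\max_xd(x,\xi)\ge(1-\eta)\Big(\mathbb ET_p-\mathbb ET_r-2\eta-\frac2{\lambda\sqrt n}\Big).\tag{A.1}$$

III. Consider any sequence of designs. Every subsequence has a further subsequence along which the empirical distribution of $\nu_1,\dots,\nu_n$ converges weakly to a probability measure $\mu$ of mean at most one. Put
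$$G(\tau)=\int\frac{\nu\tau}{1+\nu\tau}\,d\mu(\nu),\qquad a(\tau)=G(\tau)+\lambda\tau,\qquad\tau\ge0,$$
and let $\tau(a)$ be the inverse of this increasing function.

We use the weighted Marchenko–Pastur theorem (Silverstein & Bai 1995, Thm. 1.1) in the following form. If $g_i$ are independent standard normal vectors in $\mathbb R^k$ and $k/n\to a>0$, then $\operatorname{tr}(\sum\nu_ig_ig_i'+\lambda nI)^{-1}\to\tau(a)$ in probability. These traces are at most $k/(\lambda n)$, which gives convergence of the means and also covers $a=0$. Thus $\mathbb ET_p-\mathbb ET_r\to\tau(\alpha)-\tau(\rho)$.

Jensen's inequality gives $\tau G'\le G(1-G)$ and $G\le\tau/(1+\tau)$. Therefore $G'\le(1-G)^2$ and $G'\le1/(4\tau)$. Use the first bound for $\tau\le\lambda^{-1/2}$ and the second otherwise. This yields $a'\le(1-a)^2+4\sqrt\lambda$ as long as $a\le1$, so that
$$\tau(\alpha)-\tau(\rho)\ge\int_\rho^\alpha\frac{da}{(1-a)^2+4\sqrt\lambda}.$$
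The right side does not depend on $\mu$, and it tends to $(\alpha-\rho)/[(1-\alpha)(1-\rho)]$ as $\lambda\to0$. Insert this in (A.1), divide by $s/n\to\alpha-\rho$, and let $\eta,\lambda\to0$. □

**Proof of 3.2(e).** Call a subspace of $\mathbb R^N$ *balanced* if its orthogonal projector has constant diagonal. It suffices to split $\mathbb R^N$ into orthogonal balanced subspaces of dimensions $s$, $r$ and $t$. For then we place orthonormal bases of the first two side by side and use the $N$ rows as regression vectors. In the notation of Section 2, $A=I_p$, and $y_i=Y$ and $z_i=Z$ for every $i$. So equality holds in (3.1).

Index the coordinates by $\theta=2\pi j/N$. The real Fourier basis splits $\mathbb R^N$ into balanced subspaces: the constant line, the alternating line if $N$ is even, and the planes spanned by $\cos k\theta$ and $\sin k\theta$ for $1\le k<N/2$. These can be distributed as required unless $r$, $s$ and $t$ are all odd.

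In that case $n$ is even, so two of the three dimensions are at least three, and $N\ge7$. With $c=2+\sqrt3$, consider
$$c\cos\theta+\cos3\theta,\qquad c\sin\theta-\sin3\theta,\qquad2\sqrt c\,\sin2\theta .$$
These vectors are orthogonal. They have equal length because $c^2+1=4c$, and their squares add up to $(c+1)^2$ in every coordinate. Hence their span is balanced, and so is its orthogonal complement within the sum of the first three planes. Assign these two spaces to two dimensions that are at least three, assign the constant line to the third, and fill up with the remaining planes. □

Harmonic frames are standard, and the three functions above trace the classical tennis ball curve. Neumayer & Ullrich (2026) use a complex Fourier configuration with one surplus point to show sharpness of a related maximal-volume bound.
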